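# SECOND-ORDER CONDITIONS AT ABNORMAL POINTS. LOGARITHMIC ESTIMATES OF THE INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a smooth minimization problem with $k$ constraints and no normality assumption. For each critical direction, a theorem of Arutyunov provides a Lagrange multiplier whose Hessian is nonnegative in that direction and whose index on the kernel of the linearized constraints is at most their corank $m$. We refine this estimate according to how far each constraint can be relaxed without destroying the minimum. With no relaxation we recover his theorem. Under quadratic growth, with bounded Hessians and condition number $\kappa$, the index is $O(1+\kappa^2\ln(1+k/\kappa^2))$. The refined estimate is sharp up to absolute constants for all condition numbers not less than 16. At an arbitrary local minimum in $R^n$ we find a normalized multiplier of index at most $m$ whose $s$-th negative eigenvalue is $O(s^{-1/2})$ times the largest Hessian norm, up to logarithms of $n$ and $k$. Under quadratic growth we also treat constraints with values in a normed space.

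## 1. INTRODUCTION

**1.** Let $X$ be a vector space and $C\subseteq R^k$, $k\ge1$, a convex polyhedral cone. For smooth $f:X\to R$ and $F:X\to R^k$ consider the problem

$$f(x)\to\min,\qquad F(x)\in C. \tag{1.1}$$

Let $x_0$ be a local minimum. Denote by $\Lambda$ the cone of its nonzero Lagrange multipliers $\lambda=(\lambda_0,\dots,\lambda_k)$, where $\lambda_0=0$ is allowed. Let $A_\lambda$ be the Hessian of the Lagrange function at $x_0$ and $\mathcal K$ the critical cone. Put

$$Z=\operatorname{Ker}F'(x_0),\qquad m=\operatorname{codim}\operatorname{Im}F'(x_0).$$

At an abnormal point $\Lambda$ contains two opposite vectors, so the existence of a multiplier with $A_\lambda[h]^2\ge0$ says nothing. Arutyunov [1, Theorem 3.1] proved that for every $h\in\mathcal K$ there is $\lambda\in\Lambda$ with

$$A_\lambda[h]^2\ge0,\qquad \operatorname{ind}_Z A_\lambda\le m. \tag{1.2}$$

Here $\operatorname{ind}_Z$ is the largest dimension of a subspace of $Z$ on which the form is negative definite.

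**2.** In (1.2) each degenerate constraint adds one to the index. The estimate therefore weakens as the constraints become numerous. If $F'(x_0)=0$ and $k\ge\dim X$, it excludes no multiplier at all. The later refinements known to us are also linear in $m$ (see the end of §3).

We show that linear growth of the index occurs only at badly conditioned minima. Suppose that $X$ has an inner product, that the Hessians of $f,F_1,\dots,F_k$ at $x_0$ have norms at most $M>0$, and that near $x_0$

$$\max\{f(x)-f(x_0),\ \operatorname{dist}(F(x),C)\}\ge\tfrac12\theta|x-x_0|^2,\qquad\theta>0, \tag{1.3}$$

the distance being taken in the maximum norm. This is the quadratic growth condition of Levitin, Milyutin and Osmolovskii [8]. In finite dimensions it follows from the sufficient condition of [1, Theorem 4.1]. With $\kappa=M/\theta$, we shall replace $m$ in (1.2) by

$$c\bigl(1+\kappa^2\ln(1+k/\kappa^2)\bigr). \tag{1.4}$$

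Throughout, $c,c_0,c_1$ denote positive absolute constants, not always the same.

**3.** The main result is Theorem 3.1. In it each constraint has its own condition number, which may be infinite. It thus applies to every local minimum and contains both (1.2) and (1.4). When all the condition numbers are infinite it gives just (1.2). The proof uses a convex body constructed in §2.

In §4 we assume no growth, but take $X$ finite-dimensional. We show that some multiplier of index at most $m$ has small negative eigenvalues as well. In §5 we assume (1.3) and let $F$ take values in any normed space. A Gaussian width then replaces the dimension of that space. Examples establishing sharpness are given in §6.

## 2. NOTATION AND MARGINS. AN AUXILIARY CONVEX BODY

**1.** We take $x_0=0$ and fix an inner product on $X$. Completeness is not required. As in [1], smoothness and local minimality refer to the finite topology: on every finite-dimensional subspace, $f$ and $F$ are of class $C^2$ near zero, and zero is a local minimum. Put

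$$\Phi=(\Phi_0,\dots,\Phi_k)=(f-f(0),\,F-F(0)),\qquad T=(-\infty,0]\times T_C(F(0)).$$

Near zero the tangent cone $T_C(F(0))$ coincides with $C-F(0)$. Writing $T^\circ$ for the polar cone, we have

$$\Lambda=\{\lambda\in T^\circ\setminus\{0\}:\Phi'(0)^*\lambda=0\},\quad \mathcal K=\{h:\Phi'(0)h\in T\},\quad A_\lambda=\langle\lambda,\Phi''(0)\rangle .$$

The subspace $Z_0=\operatorname{Ker}\Phi'(0)$ has codimension at most one in $Z$. Let $e_0=(1,0,\dots,0)$.

**Definition.** Let $\theta_0,\dots,\theta_k\ge0$ and $\Theta=\operatorname{diag}(\theta_i)$. The minimum has *margins* $\theta_i$ if, in each finite-dimensional subspace, all sufficiently small $x$ satisfy

$$\Phi(x)+\tfrac12|x|^2\Theta v\notin(-\infty,0)\times T_C(F(0))\qquad\forall v\in[-1,1]^{k+1}. \tag{2.1}$$

Numbers $\kappa_i\in(0,\infty]$ are then called *condition numbers* if, whenever $\kappa_i<\infty$,

$$\theta_i>0,\qquad |\Phi_i''(0)[x,z]|\le\kappa_i\theta_i|x||z|\quad\forall x,z\in X. \tag{2.2}$$

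Every local minimum has margins $\theta_i=0$ and condition numbers $\kappa_i=\infty$.

Let $k_\infty$ be the number of infinite $\kappa_i$. Arrange the finite ones as $\kappa_{(1)}\ge\kappa_{(2)}\ge\cdots$ and set

$$\rho=\max_j\ \kappa_{(j)}^2\ln\bigl(1+j/\kappa_{(j)}^2\bigr),$$

with $\rho=0$ if there are none.

**2.** Put $N=\max\{1,\lceil\rho\rceil\}$. For finite $\kappa_i$, let $j(i)$ be its place in the above arrangement. Let $S=\{i:j(i)>3N\}$ and define

$$p_i=4\ln\frac{j(i)}N>4\quad(i\in S),\qquad \psi(v)=\sum_{i\in S}|v_i|^{p_i},$$

$$B=\{v\in[-1,1]^{k+1}:\psi(v)\le N\}.$$

The function $\psi$ is convex and of class $C^2$. For $v\in B$, at most $N$ indices $i\in S$ have $|v_i|=1$.

**Lemma 2.1.** *If $v\in B$ and $\psi(v)=N$, then*

$$\sum_{i\in S}\kappa_i^2\,\frac{\partial^2\psi}{\partial v_i^2}(v)\le19N\,\langle\psi'(v),v\rangle .$$

*Proof.* From $\rho\le N$ and $e^a-1\le ae^a$ we obtain

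$$j(i)\le\kappa_i^2(e^{N/\kappa_i^2}-1)\le Ne^{N/\kappa_i^2}.$$

Thus $\kappa_i^2p_i\le4N$, and the sum in question is at most $4N\sum p_i|v_i|^{p_i-2}$. Comparing $|v_i|$ with $e^{-1/2}$ gives

$$|v_i|^{p_i-2}\le e\,(|v_i|^{p_i}+e^{-p_i/2}).$$

Furthermore, $\langle\psi'(v),v\rangle=\sum p_i|v_i|^{p_i}\ge4N$, whereas

$$\sum_{i\in S}p_ie^{-p_i/2}\le4N\int_3^\infty\frac{\ln a}{a^2}\,da<0.7\cdot4N.$$

It remains to note that $4e\cdot1.7<19$. $\square$

## 3. NECESSARY CONDITIONS WITH A REFINED ESTIMATE OF THE INDEX

**1. Theorem 3.1.** *Let zero be a local minimum of (1.1) with condition numbers $\kappa_0,\dots,\kappa_k\in(0,\infty]$. For every $h\in\mathcal K$ there is $\lambda\in\Lambda$ such that*

$$A_\lambda[h]^2\ge0,\qquad \operatorname{ind}_ZA_\lambda\le\min\{m,\ k_\infty+50\lceil\rho\rceil\}. \tag{3.1}$$

The proof has three steps. In the first two $X$ is finite-dimensional: we construct the multiplier from a penalized problem and then estimate its index. The third step treats general $X$.

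*Step 1.* We may suppose $|h|\le1$. For small $\tau>0$ put

$$G(x,v)=\Phi(x)+\tfrac12|x|^2\Theta v+\tau^3e_0,\qquad b=G(\tau h,0)=O(\tau).$$

By (2.1) there is $\delta>0$, independent of $\tau$, such that $G(x,v)\notin T$ for $|x|\le\delta$, $v\in B$. Choose $\eta=\eta(\tau)>0$ so that the squared Euclidean distance from $G(x,v)$ to $T$ exceeds $4\eta$ on this compact set. We minimize

$$J=\tfrac12|G(x,v)-\chi b-y|^2+\eta\bigl(\chi+\tau^{-1/2}|x|^2\bigr)$$

over $|x|\le\delta$, $v\in B$, $\chi\ge0$, $y\in T$. The sublevel sets are compact, so a minimizer $(x,v,\chi,y)$ exists. If $x=0$, we choose $v=0$.

At $(\tau h,0,1,0)$ we have $J\le2\eta$, while $J>2\eta$ whenever $\chi=0$. Hence $\chi>0$ and $|x|^2\le2\tau^{1/2}$. In particular $|x|<\delta$ for small $\tau$. Set

$$\ell=G(x,v)-\chi b-y,\qquad\mu=-\langle\ell,\Theta v\rangle,\qquad G_xz=\Phi'(x)z+\langle x,z\rangle\Theta v.$$

Varying $y$, $\chi$, $x$, and moving $v$ towards zero, we find respectively

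$$\ell\in T^\circ,\qquad\langle\ell,b\rangle=\eta,\qquad G_x^*\ell=-2\eta\tau^{-1/2}x,\qquad\mu\ge0. \tag{3.2}$$

The second relation shows that $\ell\neq0$, $b\ne0$, and

$$\eta\tau^{-1/2}/|\ell|\le\tau^{-1/2}|b|\to0. \tag{3.3}$$

Take a sequence $\tau\to0$ along which $\ell/|\ell|$ converges to some $\lambda$. By (3.2) and (3.3), $\lambda\in\Lambda$. Since $\langle\ell,\Phi'(0)h\rangle\le0$,

$$0<\langle\ell,b\rangle\le\tfrac12\tau^2A_\ell[h]^2+o(\tau^2)|\ell|.$$

Therefore $A_\lambda[h]^2\ge0$.

*Step 2.* Put

$$q(z)=\langle\ell,\Phi''(x)[z]^2\rangle+2\eta\tau^{-1/2}|z|^2.$$

By (3.3), $q/|\ell|\to A_\lambda$. Suppose that $z,\dot v,\dot\chi$ and $\alpha\ge0$ satisfy

$$G_xz+\tfrac12|x|^2\Theta\dot v=\dot\chi b,\qquad\langle x,z\rangle\dot v=0, \tag{3.4}$$

and that $v(s)=v+s\dot v-\frac12\alpha s^2v$ belongs to $B$ for small $|s|$. Along the curve $(x+sz,v(s),\chi+s\dot\chi,y)$ the residual $G-\chi b-y$ has zero derivative at $s=0$. Nonnegativity of the second derivative of $J$ thus reads

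$$q(z)\ge\mu\bigl(|z|^2-\tfrac12\alpha|x|^2\bigr). \tag{3.5}$$

First take $\dot v=0$ and $\alpha=0$. Then $q\ge0$ on $\Pi_\tau=\{z:G_xz\in Rb\}$, a subspace of codimension at most $k$. If $G_xz=\dot\chi b$, then (3.2) gives $\dot\chi=-2\tau^{-1/2}\langle x,z\rangle$. So $|G_xz|=O(\tau^{1/2})|z|$ on $\Pi_\tau$.

Along a subsequence, $\Pi_\tau$ therefore converges to a subspace of $Z_0$ on which $A_\lambda\ge0$. Its codimension in $X$ is at most $k$, while that of $Z$ is $k-m$. Hence $\operatorname{ind}_ZA_\lambda\le m$.

We next prove that for small $\tau$

$$\operatorname{ind}_{Z_0}q\le k_\infty+44N+2. \tag{3.6}$$

If $x=0$, then $Z_0\subseteq\Pi_\tau$ and there is nothing to prove. Let $x\ne0$ and put $I=\{i\in S:|v_i|<1\}$. At most $k_\infty+4N$ indices lie outside $I$. For $z\in Z_0$ define

$$\dot v_i(z)=-\frac{2\Phi_i'(x)z}{\theta_i|x|^2}\quad(i\in I),\qquad\dot v_i(z)=0\quad(i\notin I).$$

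Let $W\subseteq Z_0$ be given by the equations

$$\langle x,z\rangle=0,\qquad\langle\psi'(v),\dot v(z)\rangle=0,\qquad\Phi_i'(x)z=0\quad(i\notin I).$$

Its codimension in $Z_0$ is at most $k_\infty+4N+2$. For $z\in W$, relations (3.4) hold with $\dot\chi=0$. Also $v(s)$ stays in the cube for small $|s|$, because the coordinates in $I$ are interior and the others do not grow in modulus.

If $\psi(v)<N$, we can take $\alpha=0$, and $q\ge0$ on $W$. If $\psi(v)=N$, consider on $Z_0$ the nonnegative quadratic form

$$a(z)=\frac{|x|^2}{2}\cdot\frac{\psi''(v)[\dot v(z)]^2}{\langle\psi'(v),v\rangle}.$$

For $z\in W$ and $\frac12\alpha|x|^2>a(z)$, Taylor's formula gives $\psi(v(s))\le N$ for small $|s|$. Consequently (3.5) yields

$$q(z)\ge\mu\,(|z|^2-a(z))\qquad\forall z\in W. \tag{3.7}$$

On $Z_0$ we have $\Phi_i'(x)z=\Phi_i''(0)[x,z]+o(|x|)|z|$. By (2.2), for $i\in I$ and small $\tau$ the squared norm of this functional is at most $\frac{20}{19}\kappa_i^2\theta_i^2|x|^2$. Lemma 2.1 now gives

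$$\operatorname{tr}a\le\frac{40}{19}\cdot\frac{\sum_{i\in I}\kappa_i^2\,\partial^2\psi/\partial v_i^2}{\langle\psi'(v),v\rangle}\le40N.$$

So at most $40N$ eigenvalues of $a$ exceed one. Together with (3.7) this proves (3.6).

The index cannot increase in the limit. Hence

$$\operatorname{ind}_ZA_\lambda\le k_\infty+44N+3\le k_\infty+50N.$$

This proves (3.1) if $\rho>0$. If $\rho=0$, then $k_\infty=k+1>m$, and (3.1) has already been obtained.

*Step 3.* Let $X$ be arbitrary. Consider the finite-dimensional subspaces $E\ni h$ with $F'(0)E=\operatorname{Im}F'(0)$. The problem restricted to $E$ has the same corank and admits the same condition numbers. Its unit multipliers satisfying (3.1), with $Z\cap E$ in place of $Z$, form a nonempty compact set $\Lambda(E)$.

Since $\Lambda(E_1+E_2)\subseteq\Lambda(E_1)\cap\Lambda(E_2)$, all these sets have a common point. That point is the required multiplier. $\square$

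**2.** We record two special cases. The second concerns an arbitrary local minimum.

**Corollary 3.1.** *Suppose that (1.3) holds and $\|\Phi_i''(0)\|\le M$ for all $i$. Then $m$ in (1.2) can be replaced by the number (1.4).*

*Proof.* Take $\theta_i=\theta/2$ and $\kappa_i=2\kappa$. $\square$

**Corollary 3.2.** *Let the constraints be $F_i=0$ for $1\le i\le l$ and $F_i\le0$ for $l<i\le k$. Put $I_0=\{0,l+1,\dots,k\}$ and suppose that $\|\Phi_i''(0)\|\le M$ for $i\in I_0$. If zero is a local minimum, then for every $h\in\mathcal K$ and $\varepsilon\in(0,1]$ there is $\lambda\in\Lambda$ such that the form*

$$A_\lambda[z]^2+\varepsilon M\Bigl(\sum_{i\in I_0}\lambda_i\Bigr)|z|^2$$

*is nonnegative at $h$ and has index at most $l+c\,\varepsilon^{-2}\ln(1+\varepsilon^2k)$ on $Z$.*

*Proof.* Add $\frac12\varepsilon M|x|^2$ to each $\Phi_i$, $i\in I_0$. The new problem has $\theta_i=\varepsilon M$, $\kappa_i=2/\varepsilon$ for $i\in I_0$, and $\theta_i=0$, $\kappa_i=\infty$ otherwise. The sets $\Lambda,\mathcal K,Z$ are unchanged. Apply Theorem 3.1. $\square$

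**3.** Milyutin [9] showed that multipliers of finite index suffice in second-order conditions. Estimates by the corank are due to Arutyunov and Tynyanskii, to Agrachev, and to Arutyunov; see the history in [1] and the survey [5]. Arutyunov and Pereira [4] treated closed sets with curvature. Arutyunov and Karamzin [2, 3] strengthened (1.2) at abnormal points, replacing $m$ by $m-1$ for equality constraints; see also [6]. Where their theorem applies, one may use the smaller of their estimate and (3.1). For bounded condition numbers and large $m$ comparable with $k$, the estimate (3.1) is of order $\ln m$.

Our proof takes from [1] the penalty method, the compactness argument of Step 3, and the variable $\chi$, which goes back to Agrachev [7]. The idea of holding a few constraints fixed and controlling the others on average comes from discrepancy theory: see Spencer [10], Lovett and Meka [11], and, for power potentials, Pesenti and Vladu [12].

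## 4. THE NEGATIVE SPECTRUM AT AN ARBITRARY MINIMUM

**1.** Let $-\sigma_1\le-\sigma_2\le\cdots$ be the negative eigenvalues of $A_\lambda$ on $Z$. If $\sum|\lambda_i|=1$ and $\|\Phi_i''(0)\|\le M$, then (1.2) allows $\sigma_1=\dots=\sigma_m=M$. The next theorem improves this with no assumption of growth or normality. It strengthens the existence of a multiplier of index at most $m$, but does not prescribe a direction $h$.

**Theorem 4.1.** *Let $\dim X=n<\infty$, let zero be a local minimum of (1.1), and let $\|\Phi_i''(0)\|\le M$ for all $i$. There is $\lambda\in\Lambda$ with $\sum|\lambda_i|=1$ and $\operatorname{ind}_ZA_\lambda\le m$ such that, for all $s$,*

$$\sigma_s\le cM\sqrt{\frac{\ln(2n)\,\ln^3(2k)}{s}}. \tag{4.1}$$

For a bounded set $\mathcal T$ of matrices, let $\mathcal N(\mathcal T,t)$ be its covering number by balls of radius $t$ in the operator norm. Put

$$\gamma(\mathcal T)=1+\int_0^\infty\sqrt{\ln\mathcal N(\mathcal T,t)}\,dt.$$

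We use the following consequence of the theorem of Krahmer, Mendelson and Rauhut [13, Theorem 3.1] and Dudley's entropy bound. Suppose that every $U\in\mathcal T$ has operator norm at most one and Hilbert–Schmidt norm $\|U\|_2\le R$. Then, for a standard Gaussian vector $g$, $\gamma=\gamma(\mathcal T)$ and $t>0$,

$$\mathbf P\Bigl\{\sup_{U\in\mathcal T}\bigl||Ug|^2-\|U\|_2^2\bigr|\ge c\gamma(\gamma+R)+t\Bigr\}\le2\exp\Bigl(-c_0\min\Bigl\{\frac{t^2}{(\gamma+R)^2},\,t\Bigr\}\Bigr). \tag{4.2}$$

**2.** *Proof of Theorem 4.1.* We may take $M=1$. For every $\lambda\in R^{k+1}$ regard $A_\lambda$ as a symmetric operator on $Z_0$, and let $N_\lambda=\max\{-A_\lambda,0\}$ be its negative part. The mapping $\lambda\mapsto N_\lambda$ is Lipschitz, since $N_\lambda$ is the Hilbert–Schmidt projection of $-A_\lambda$ onto the cone of nonnegative operators.

*Step 1. For each $g\in Z_0$ there is $\lambda\in\Lambda$ with $N_\lambda g=0$.*

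Suppose otherwise. On $D=\{\lambda\in T^\circ:|\lambda|\le1\}$ define

$$H(\lambda)=\Phi\bigl(\tau N_\lambda g-\tau^2\Phi'(0)^*\lambda\bigr)+\tau^3e_0.$$

Uniformly on $D$,

$$\langle\lambda,H(\lambda)\rangle=-\tau^2\bigl(\tfrac12\langle N_\lambda^3g,g\rangle+|\Phi'(0)^*\lambda|^2\bigr)+o(\tau^2).$$

For small $\tau>0$ this is negative at all unit vectors of $D$. Brouwer's theorem, applied to the projection of $\lambda+H(\lambda)$ onto $D$, gives $\lambda\in D$ with

$$\langle H(\lambda),\lambda'-\lambda\rangle\le0\qquad\forall\lambda'\in D.$$

Taking $\lambda'=0$ shows that $|\lambda|<1$. Taking $\lambda'=\lambda+\nu$ with small $\nu\in T^\circ$ then shows that $H(\lambda)\in T$. This contradicts local minimality.

*Step 2. For almost every $g$, each such $\lambda$ has $\operatorname{ind}_ZA_\lambda\le m$.*

Let $d=\dim\operatorname{Ker}\Phi'(0)^*$ and fix a positive integer $l$. Consider the unit vectors $\lambda$ of this kernel for which $N_\lambda$ has $d$ eigenvalues not less than $1/l$. They have a $t$-net, chosen among them, of $O(t^{1-d})$ points.

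If $|g|\le l$ and $N_\lambda g=0$ for one of these vectors, then $|N_{\lambda'}g|=O(t)$ at a point $\lambda'$ of the net. For each $\lambda'$, the set of such $g$ has measure $O(t^d)$. Let $t\to0$ and take the union over $l$. We see that, for almost every $g$, the conditions $\lambda\in\Lambda$ and $N_\lambda g=0$ imply $\operatorname{ind}_{Z_0}A_\lambda\le d-1$.

If $Z_0=Z$, then $d=m+1$. Otherwise $d=m$ and $Z_0$ is a hyperplane in $Z$. The claim follows in both cases.

*Step 3. Choice of $g$.*

Let $\mathcal A=\{A_\lambda:\sum|\lambda_i|\le1\}$. Each $A\in\mathcal A$ is the expectation of a random operator with values among $0$ and $\pm\Phi_i''(0)|_{Z_0}$. By symmetrization and the matrix inequality

$$\mathbf E\Bigl\|\sum\pm U_j\Bigr\|\le\sqrt{2\ln(2n)}\,\Bigl\|\sum U_j^2\Bigr\|^{1/2}$$

(independent random signs, symmetric $U_j$; see [14, Chapter 4]), the mean of $r$ independent copies lies at expected distance at most $2\sqrt{2\ln(2n)/r}$ from $A$. There are at most $(2k+3)^r$ such means. Combining this with the volume estimate, we obtain for $t\le1$

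$$\ln\mathcal N(\mathcal A,t)\le\min\{c\,t^{-2}\ln(2n)\ln(2k),\ (k+1)\ln(3/t)\}.$$

Splitting the integral at $t=1/(2k)$ gives

$$\Gamma:=\gamma(\mathcal A)\le c\sqrt{\ln(2n)\ln^3(2k)}.$$

Fix a smooth $\varphi:R\to[0,1]$ equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$. The Fourier transform of $\varphi'$ is integrable, and $\|e^{itA}-e^{itA'}\|\le|t|\,\|A-A'\|$. Hence $\|\varphi(A)-\varphi(A')\|\le c\|A-A'\|$.

For integers $j,l\ge0$ put $R_{jl}=c_12^{j+l}\Gamma$ and

$$\mathcal T_{jl}=\{U=\varphi(2^jA):A\in\mathcal A,\ R_{jl}\le\|U\|_2\le2R_{jl}\}.$$

Then $\gamma(\mathcal T_{jl})\le c2^j\Gamma$. Take $c_1$ large and apply (4.2) with $t=R_{jl}^2/2$. The probability that some $U\in\mathcal T_{jl}$ annihilates $g$ is at most $2\exp(-c_0R_{jl}^2)$, and these probabilities have sum less than one. So there is $g$, outside the null set of Step 2, that is annihilated by none of these operators.

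Take $\lambda$ from Step 1, normalized by $\sum|\lambda_i|=1$. Since $N_\lambda g=0$, we have $\varphi(2^jA_\lambda)g=0$. Therefore

$$\|\varphi(2^jA_\lambda)\|_2<c_12^j\Gamma\qquad\forall j\ge0.$$

If the $s$-th negative eigenvalue on $Z_0$ is $-\sigma$, choose $j$ with $2^{-j}\le\sigma<2^{1-j}$. Then $\sqrt s<c_12^j\Gamma<2c_1\Gamma/\sigma$. This is (4.1) on $Z_0$. Interlacing of eigenvalues and $\sigma_1\le1$ give it on $Z$, with a different constant. $\square$

*Remark.* Deducing solvability from negative directions that depend on the multiplier is an idea of Agrachev's theory [7]. The covering estimate in Step 3 is Maurey's empirical method. We do not know whether the factor $\ln(2n)$ in (4.1) can be removed.

## 5. CONSTRAINTS WITH VALUES IN A NORMED SPACE

Now let $F$ take values in a normed space $Y\ne\{0\}$, and let $C\subseteq Y$ be any convex set containing $F(0)$. Give $R\times Y$ the maximum norm and put

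$$T=(-\infty,0]\times\bigcup_{t\ge0}t\,(C-F(0)),$$

without closure. Define $\Lambda$, $\mathcal K$, $A_\lambda$ and $Z_0$ as in §2. The set $D=\{\lambda\in\Lambda\cup\{0\}:\|\lambda\|\le1\}$ is convex and weak* compact. Introduce the Gaussian width

$$w=\sup\ \mathbf E\max_{\lambda\in D}A_\lambda[x,g].$$

The supremum is over $|x|\le1$ and standard Gaussian vectors $g$ of finite-dimensional subspaces of $Z_0$.

**Theorem 5.1.** *Suppose that (1.3) holds near zero in each finite-dimensional subspace, with the distance of $Y$, and that $w<\infty$. For every nonzero $h\in\mathcal K$ there is $\lambda\in\Lambda$ such that*

$$A_\lambda[h]^2\ge0,\qquad\operatorname{ind}_{Z_0}A_\lambda\le6(w/\theta)^2.$$

The proof uses Gaussian rounding, familiar from semidefinite relaxation [15, 16].

*Proof.* Let $x\in\mathcal K$, $u\in X$, $y\in T$. For small $\tau>0$, convexity places $\tau\Phi'(0)x+\frac12\tau^2y$ in $(-\infty,0]\times(C-F(0))$. Applying (1.3) at $\tau x+\frac12\tau^2u$ and letting $\tau\to0$ gives

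$$\|\Phi''(0)[x]^2+\Phi'(0)u-y\|\ge\theta|x|^2.$$

Separation from the convex cone $T-\operatorname{Im}\Phi'(0)$ yields

$$\max_{\lambda\in D}A_\lambda[x]^2\ge\theta|x|^2\qquad\forall x\in\mathcal K. \tag{5.1}$$

Take $|h|=1$ and $s=\lfloor6(w/\theta)^2\rfloor+1$. If $\dim Z_0<s$, then (5.1) suffices. Otherwise let $P$ be any symmetric operator of finite rank on $Z_0$ with $0\le P\le I$ and $\operatorname{tr}P=s$.

Let $\xi,\xi'$ be independent centered Gaussian vectors with covariance $P$. Since $P\le I$, Jensen's inequality gives $\mathbf E\max_DA_\lambda[x,\xi]\le w|x|$. The pair $(\xi+\xi',\xi-\xi')$ is distributed as $\sqrt2(\xi,\xi')$, so

$$\mathbf E\max_D\bigl(A_\lambda[\xi]^2-\operatorname{tr}A_\lambda P\bigr)\le\mathbf E\max_D\bigl(A_\lambda[\xi]^2-A_\lambda[\xi']^2\bigr)=2\,\mathbf E\max_DA_\lambda[\xi,\xi']\le2w\sqrt s.$$

For $a\ge0$, substitute $x=\sqrt a\,h+\xi$ in (5.1) and take expectations. We get

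$$\max_D\bigl(aA_\lambda[h]^2+\operatorname{tr}A_\lambda P\bigr)\ge\theta(a+s)-2w\sqrt a-2w\sqrt s\ge\theta s-2w\sqrt s-\frac{w^2}\theta .$$

The last number is positive because $\sqrt6>1+\sqrt2$. By the minimax theorem, a single $\lambda\in D$ satisfies this lower bound for all $(a,P)$. In particular $\lambda\ne0$. Letting $a\to\infty$ gives $A_\lambda[h]^2\ge0$. Taking $a=0$ and letting $P$ run over orthogonal projections excludes negative subspaces of dimension $s$. $\square$

Let $\Delta(Y)$ be the supremum of the dimensions of the subspaces of $Y$ that are 2-isomorphic to a Euclidean space.

**Corollary 5.1.** *Assume (1.3) and $\|\Phi''(0)[x,z]\|\le\kappa\theta|x||z|$. Then the index in Theorem 5.1 is at most*

(a) $12\kappa^2\ln(2m+2)$, *if $Y=R^k$ with the maximum norm;*

(b) $c\kappa^2\Delta(Y)$, *if $Y$ is any finite-dimensional normed space.*

*Proof.* Put $M=\kappa\theta$.

(a) Choose an Auerbach basis $\lambda^1,\dots,\lambda^d$ of $\operatorname{Ker}\Phi'(0)^*$ for the $\ell_1$ norm, where $d\le m+1$. Put $\pi_i=\sum_j|\lambda_i^j|$, a choice of weights known from $\ell_1$ sampling. Then $\sum\pi_i=d$, and every unit vector of the kernel has $|\lambda_i|\le\pi_i$.

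The variables $\zeta_i=\Phi_i''(0)[x,g]$ are centered Gaussian with variance at most $M^2$. For $t>0$, convexity of the exponential gives

$$\exp\Bigl(t\,\mathbf E\max_D\sum\lambda_i\zeta_i\Bigr)\le\sum\pi_i\,\mathbf Ee^{t|\zeta_i|}\le2d\,e^{t^2M^2/2}.$$

Optimizing in $t$ yields $w^2\le2M^2\ln(2d)$.

(b) The Gaussian form of the Dvoretzky–Milman theorem [17, Chapter 4] gives $\mathbf E\|Ug\|\le c\|U\|\sqrt{\Delta(Y)}$ for every operator $U$ from a finite-dimensional Euclidean space into $Y$. Applying it to $U=F''(0)[x,\cdot]$, we obtain $w\le M+cM\sqrt{\Delta(Y)}$. $\square$

## 6. SHARPNESS OF THE ESTIMATES

**1.** We begin with a version of a standard construction from the theory of Euclidean sections of the cube. For $z\in\mathbb C^{ab}$ write $u(z)=(z_1^2,\dots,z_{ab}^2)\in R^{2ab}$.

**Lemma 6.1.** *There is an absolute integer $L\ge2$ with the following property. For all positive integers $a,b$, some set $\Omega\subseteq\{\pm1\}^{2ab}$ of at most $bL^a$ elements satisfies*

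$$\max_{\omega\in\Omega}\langle\omega,u(z)\rangle\ge\frac{|z|^2}{2\sqrt b}\qquad\forall z\in\mathbb C^{ab}.$$

*Proof.* Divide $z$ into $a$ blocks $z^j\in\mathbb C^b$. Then $|u(z^j)|\ge|z^j|^2/\sqrt b$. For random signs $\omega^j$, the Paley–Zygmund inequality and symmetry give $\langle\omega^j,u(z^j)\rangle\ge\frac12|u(z^j)|$ with probability at least $3/32$. Thus the half-space $\{\omega:\langle\omega,u(z)\rangle\ge|z|^2/(2\sqrt b)\}$ has probability at least $11^{-a}$.

By the $\varepsilon$-net theorem [18, §10.2], for $\varepsilon\le\frac12$ the support of a finitely supported probability measure in $R^d$ contains a set of at most $cd\,\varepsilon^{-1}\ln\varepsilon^{-1}$ points meeting every half-space of measure at least $\varepsilon$. Take $d=2ab$ and $\varepsilon=11^{-a}$. $\square$

Every linear combination of the forms $\langle\omega,u(z)\rangle$ can be written as $\operatorname{Re}\sum\beta_jz_j^2$. It is therefore nonpositive on a real subspace of dimension $ab$.

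**Theorem 6.1.** *Let $\kappa_0,\dots,\kappa_k\in[16,\infty]$, and let $C=\{0\}$ or $C=(-\infty,0]^k$. There are quadratic forms $f,F_1,\dots,F_k$ on a Euclidean space such that zero is a minimum with these condition numbers and*

$$\operatorname{ind}_ZA_\lambda\ge c_0(k_\infty+\rho)-1\qquad\forall\lambda\in\Lambda.$$

*Proof.* There are $j$ and a finite $\kappa\ge16$ such that at least $j$ of the given numbers are not less than $\kappa$ and

$$\kappa^2\ln(1+j/\kappa^2)\ge\tfrac13(k_\infty+\rho).$$

Indeed, if $\rho\ge k_\infty$, use the maximizing term in the definition of $\rho$. Otherwise take $j=k_\infty$ and $\kappa$ large.

If $j<2L$, then $k_\infty+\rho<6L$. For small $c_0$ it suffices to take $X=R$, $\Phi_i=x^2$ and $\theta_i=1$. Let $j\ge2L$, and put

$$b=\Bigl\lfloor\min\Bigl\{\frac{\kappa^2}{256},\frac j{2L}\Bigr\}\Bigr\rfloor,\qquad a=\Bigl\lfloor\log_L\frac j{2b}\Bigr\rfloor .$$

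Then $a,b\ge1$ and $bL^a\le j/2\le j-1$. The function $t\ln(1+j/t)$ is increasing, concave and at most $j$, and it tends to zero as $t\to0$. Consequently

$$ab\ge c\,b\ln(1+j/b)\ge c_1\kappa^2\ln(1+j/\kappa^2).$$

Assign the vectors of $\Omega$ to distinct indices $i\ge1$ with $\kappa_i\ge\kappa$, denoting them by $\omega_i$. Put $\omega_i=0$ for the remaining $i\ge1$. Let $x=(z,y)$, where $z\in\mathbb C^{ab}$ and $y=(y_i',y_i'')_{i=1}^k$ with $y_i',y_i''\in R^{ab}$. Define

$$f=|y|^2-|z|^2,\qquad F_i=\langle\omega_i,u(z)\rangle+\frac{|y_i'|^2-|y_i''|^2}{16\sqrt b}.$$

Take $\theta_i=1/(4\sqrt b)$ for the assigned indices and $\theta_i=1/2$ for all others, including $i=0$. All Hessians have norm at most 4, so (2.2) holds.

To check (2.1), suppose $f(x)<\frac14|x|^2$. Then $|y|^2<2|z|^2$. By Lemma 6.1, some assigned index satisfies

$$F_i(x)\ge\frac{3|z|^2}{8\sqrt b}>\tfrac12\theta_i|x|^2.$$

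This proves (2.1) for both choices of $C$.

Here $Z=X$. If $\lambda_0>0$, then $A_\lambda$ is negative definite on an $ab$-dimensional subspace of the $z$-space. If $\lambda_0=0$, then some $\lambda_i\ne0$, and $A_\lambda$ is negative definite on the $y_i'$-space or the $y_i''$-space. In both cases the index is at least $ab$. $\square$

**2. Example.** Minimize $-|z|^2$ subject to

$$\langle\omega,u(z)\rangle-\frac{|z|^2}{4\sqrt b}\le0,\qquad\omega\in\Omega .$$

Only zero is feasible, and we may take $M=4$. Every multiplier with $\sum\lambda_i=1$ satisfies $\sigma_s\ge\frac12\sqrt{a/s}$ for $s=ab$, while $n=2ab$ and $k\le bL^a$. Taking $a=1$ shows that the power $s^{-1/2}$ in (4.1) cannot be improved. Taking $b=1$ shows that a factor of order at least $\sqrt{\ln k}$ is needed.

**3.** Finally, for a fixed sufficiently large $\kappa$, Corollary 5.1(b) is sharp up to constants in every finite-dimensional $Y$. Identify a subspace of $Y$ with $R^\Delta$, $\Delta=\Delta(Y)$, so that $|y|\le\|y\|\le2|y|$ on it. Let $r=\lfloor c_0\Delta\rfloor$ with $c_0$ small. We may assume $r\ge1$.

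There is a bilinear mapping $\beta:R^r\times R^r\to R^{\Delta-2}$ with

$$\tfrac12|x'||x''|\le|\beta(x',x'')|\le2|x'||x''|.$$

Indeed, take independent centered Gaussian coefficients of variance $1/(\Delta-2)$. With probability at least $1-2\cdot41^{2r}e^{-c\Delta}>0$, we have $0.9\le|\beta|\le1.1$ on the product of two $\frac1{20}$-nets of the unit sphere. Approximation by the nets gives the stated bounds.

Let $e$ be the last coordinate vector of $R^\Delta$, and let $C$ be the cone generated by the closed ball in $Y$ of radius $\frac1{16}$ about $e$. For $x=(x',x'')$ put

$$Q(x)=(|x'|^2-|x''|^2,\ \beta(x',x''),\ 0),\qquad F(x)=Q(x)+|x|^2e,\qquad f(x)=-|x|^2.$$

If $|x|=1$, then $|Q(x)|\ge\frac14$, and hence

$$\operatorname{dist}(F(x),C)\ge\inf_{t\ge0}\bigl(\max\{\tfrac14,|1-t|\}-\tfrac t{16}\bigr)\ge\tfrac18.$$

So (1.3) holds, and $\kappa$ is bounded by an absolute constant. Each nonzero $y^*\in C^\circ$ has $\langle y^*,e\rangle<0$. Also $\langle y^*,Q\rangle\le0$ on one of the subspaces $x'=0$ and $x''=0$. Thus every multiplier has index at least $r$.

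## REFERENCES

1. A. V. Arutyunov, Second-order conditions in extremal problems. The abnormal points, Trans. Amer. Math. Soc. 350 (1998), 4341–4365.
2. A. V. Arutyunov and D. Yu. Karamzin, Necessary optimality conditions in an abnormal optimization problem with equality constraints, Comput. Math. Math. Phys. 46 (2006).
3. A. V. Arutyunov and D. Yu. Karamzin, Necessary optimality conditions for abnormal problems with geometric constraints, Zh. Vychisl. Mat. Mat. Fiz. 47 (2007), 364–375.
4. A. V. Arutyunov and F. L. Pereira, Second-order necessary optimality conditions for problems without a priori normality assumptions, Math. Oper. Res. 31 (2006), 1–12.
5. A. V. Arutyunov, Smooth abnormal problems in extremum theory and analysis, Russian Math. Surveys 67 (2012), 403–457.
6. E. R. Avakov, A. V. Arutyunov and D. Yu. Karamzin, An investigation of smooth maps in a neighbourhood of an abnormal point, Izv. Math. 78 (2014).
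7. A. A. Agrachev, Topology of quadratic maps and Hessians of smooth maps, J. Soviet Math. 49 (1990), 990–1013.
8. E. S. Levitin, A. A. Milyutin and N. P. Osmolovskii, Conditions of high order for a local minimum in problems with constraints, Russian Math. Surveys 33, no. 6 (1978), 97–168.
9. A. A. Milyutin, On quadratic conditions for an extremum in smooth problems with a finite-dimensional image, in: Methods of the Theory of Extremal Problems in Economics (in Russian), Nauka, Moscow, 1981.
10. J. Spencer, Six standard deviations suffice, Trans. Amer. Math. Soc. 289 (1985), 679–706.
11. S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, SIAM J. Comput. 44 (2015), 1573–1582.
12. L. Pesenti and A. Vladu, Discrepancy minimization via regularization, Proc. ACM–SIAM Symposium on Discrete Algorithms, 2023.
13. F. Krahmer, S. Mendelson and H. Rauhut, Suprema of chaos processes and the restricted isometry property, Comm. Pure Appl. Math. 67 (2014), 1877–1904.
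14. J. A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015), 1–230.
15. A. Nemirovski, C. Roos and T. Terlaky, On maximization of quadratic form over intersection of ellipsoids with common center, Math. Program. 86 (1999), 463–473.
16. A. Barvinok, Convexity of the image of a quadratic map via the relative entropy distance, arXiv:1305.0243.
17. G. Pisier, The Volume of Convex Bodies and Banach Space Geometry, Cambridge Univ. Press, 1989.
18. J. Matoušek, Lectures on Discrete Geometry, Springer, 2002.
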